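# Sound ATL\* Verification under Imperfect Information: Completeness or Undecidability on Random Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking ATL\* under imperfect information and perfect recall is undecidable. Ferrando and Malvone gave a sound 2EXPTIME procedure and measured on random models how often it is conclusive. We give a sound procedure with a level $k$ that runs in polynomial time for each fixed level and formula. Its first level subsumes their procedure, after a small correction to the latter.

We then study frames (unlabelled models) with $n\to\infty$ states, uniformly random transitions, and independent uniformly random observations with $q$ values. The number $m\ge3$ of agents and the number $a\ge2$ of actions per agent are fixed. For every $q=q(n)$, with probability tending to one, either each formula is answered at some level, or model checking on the frame is undecidable. If $q\to\infty$, a single level $n^{o(1)}$ answers all formulas with probability tending to one, and a constant level suffices if $q\ge n^\varepsilon$. For fixed $q$, the probability of undecidability tends to one exactly when $2\le q\le a^{2m-1}$.

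## 1 Introduction

The logics ATL and ATL\* describe what coalitions of agents can enforce [1]. With perfect information, a fixed formula can be checked in time polynomial in the model. With imperfect information and perfect recall the problem is undecidable [2], so a sound terminating procedure must sometimes answer "unknown". Such a procedure is judged by its cost and by how often this happens.

Ferrando and Malvone [3] combine perfect-information sub-models with CTL\* model checking. Their main result is that this method is sound and runs in 2EXPTIME. It may enumerate exponentially many sub-models, and its success rate, about 80% on their random instances, is established by experiment.

We replace the sub-models by two games that follow at most $k$ alternatives at a time. This strengthens their result in three ways.

1. **Cost.** Every level is sound, and polynomial in the model for a fixed formula. Level 1 returns every verdict of their procedure, corrected as in Section 4.5.
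2. **Completeness.** Consider the random frames of Definition 2, with a growing number of observations. With probability tending to one, level $n$ answers every formula under every labelling, still in 2EXPTIME. If there are $o(n)$ observations, the probability that their procedure has this property tends to zero.
3. **Optimality.** For any number of observations, the probability that model checking on the frame is decidable while some formula escapes all our levels tends to zero.

**Structure of the work.** Section 2 fixes notation and Section 3 gives an example. Section 4 describes the procedure and proves its complexity and soundness. Section 5 determines how often it is conclusive. Section 6 states what remains open.

**Related work.** One line of research gives sound approximations. It includes abstraction to perfect information [4], bounded recall [5], and an extension of [3] by runtime verification [6]. In distributed synthesis, unrealisability can be detected through boundedly many paths [7, 8]. Our positive game also lets paths branch and be dropped, as in existential pebble games [9].

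A second line identifies decidable classes, such as hierarchical information [10, 11], recurring common knowledge [12] and bounded observation lags [13]. Exact frontiers are known for architectures [14] and for two processes under message adversaries [15]. We know of no result in either line that bounds the probability of a verdict or locates the frontier on random models. The question is in the spirit of [16].

Several tools are borrowed. Our views are the epistemic models of [17], and shrinking them by homomorphisms follows [13, 17]. Lemma 3 adapts the leftmost-run idea for Büchi automata [18]. Lemma 4 uses one determinisation per agent, as is customary for hierarchies since [10]. Lemma 6 embeds a consensus game [19]. The connectivity of random automata, used in Lemma 7, goes back to [20].

## 2 Preliminaries

### 2.1 Model

**Definition 1.** A *concurrent game structure with imperfect information* (iCGS) is a finite structure
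$$M=\langle Ag,AP,S,s_I,\{Act_i\},\{\sim_i\},d,\delta,V\rangle .$$
Each $\sim_i$ is an equivalence on $S$, and the class $[s]_i$ is the *observation* of agent $i$. The nonempty set $d(i,s)\subseteq Act_i$ of enabled actions depends only on $[s]_i$. The function $\delta$ maps a state and an enabled joint action to a state, and $V:S\to2^{AP}$ is the labelling.

The size $|M|$ includes the full table of $\delta$. *Histories* and *paths* are finite and infinite state sequences that follow $\delta$. The relations $\sim_i$ extend pointwise to histories of equal length. A *run* is a history together with joint actions that generate it, and its length is its number of transitions. "Reachable" means reachable from $s_I$ unless stated otherwise. For an action profile $\alpha$ of a coalition, $succ(s,\alpha)$ is the set of successors of $s$ under the joint actions extending $\alpha$.

A *frame* is an iCGS without $AP$ and $V$. An *instance* on a frame consists of a labelling and a formula. A frame is *undecidable* if no algorithm solves model checking for all its instances.

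**Definition 2.** Fix $m\ge3$ and $a\ge2$. The *random frame* $\mathcal F(n,q)$ has $n$ states and $m$ agents, each with the actions $0,\dots,a-1$ enabled everywhere. Every value of $\delta$ is uniform in $S$. Every agent has at every state an observation value uniform in $\{1,\dots,q\}$, and equal values define $\sim_i$. All these choices are independent.

We write *w.h.p.* for "with probability tending to 1 as $n\to\infty$".

### 2.2 Syntax

State and path formulas of ATL\* are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle\Gamma\rangle\!\rangle\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid X\psi\mid\psi U\psi ,$$
where $p\in AP$ and the coalition $\Gamma\subseteq Ag$ is listed explicitly. We use the usual operators $\vee,R,F,G$, and $[\![\Gamma]\!]\psi=\neg\langle\!\langle\Gamma\rangle\!\rangle\neg\psi$.

### 2.3 Semantics

A *strategy* of agent $i$ maps its observation sequences to enabled actions. A coalition *enforces* $W\subseteq S^\omega$ from $s$ if it has a joint strategy all of whose outcomes from $s$ lie in $W$. The formula $\langle\!\langle\Gamma\rangle\!\rangle\psi$ holds at $s$ if $\Gamma$ enforces from $s$ the set of paths satisfying $\psi$. The other clauses are standard, and $M\models\varphi$ means that $\varphi$ holds at $s_I$. This is the semantics of [3].

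A sequence of priorities is *accepting* if the largest priority occurring infinitely often is even. We use the following facts.

- An LTL formula $\psi$ has an equivalent Büchi automaton with $2^{O(|\psi|)}$ states [21].
- A Büchi automaton with $N$ states has an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities [22].
- A parity game with $v$ vertices and $c$ priorities can be solved in time $(v+2^c)^{O(1)}$ [23].
- First-order properties of infinite words translate effectively into LTL [24].

## 3 A dispatching scenario

Two rovers, 1 and 2, receive orders from a dispatcher. At $s_I$ the dispatcher chooses bits $x,y$, and the system moves to $s_{xy}$. Rover 1 sees only $x$ and rover 2 only $y$. They then choose sites $b_1,b_2\in\{0,1\}$, which should differ exactly when $x=y=1$. On success the system returns to $s_I$. On failure it first passes through a state labelled $err$. The atom $both$ holds only at $s_{11}$.

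The formula $\varphi_1=\langle\!\langle1,2\rangle\!\rangle FG\neg err$ is false. Indeed, the four equations $b_1(x)\oplus b_2(y)=xy$ add up to $0=1$, so the dispatcher can cause a failure in every round. The formula $\varphi_2=\langle\!\langle1,2\rangle\!\rangle G(both\to X\neg err)$ is true, since the rovers may always choose different sites.

## 4 The procedure

### 4.1 Phase 0: preprocessing

We push negations down to the atoms, using the dual operators. Every path formula is then monotone in its maximal state sub-formulas.

### 4.2 Phase 1: build the games

Fix a coalition $\Gamma=\{1,\dots,r\}$. A *world* is a tuple $(s,x_1,\dots,x_r)$, where $s$ is a state and $x_i$ is an arbitrary name, its *$i$-tag*. A *view* is a finite nonempty set of worlds in which worlds with the same $i$-tag have $\sim_i$-related states.

A *move* $\alpha$ on a view $H$ assigns an enabled action of $i$ to every $i$-tag, for each $i\in\Gamma$. It thus gives each world $w=(s,x_1,\dots,x_r)$ an action profile $\alpha(w)$. The *successors* of $w$ are the worlds
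$$\big(s',(x_1,[s']_1),\dots,(x_r,[s']_r)\big),\qquad s'\in succ(s,\alpha(w)).$$
The successors of all worlds of $H$ form a view $H\alpha$. Its *components* are the connected components of the relation "share an $i$-tag for some $i$". A *homomorphism* is a map on worlds that preserves the state and, for each $i$, the sharing of $i$-tags.

Two players with perfect information, Verifier and Falsifier, play the following games for an objective $W\subseteq S^\omega$. Both games start from the view $\{(s,[s]_1,\dots,[s]_r)\}$, and all threads start at its only world.

**Definition 3 (Negative game).** At a view $H$, Verifier picks a move $\alpha$ and Falsifier picks a component $C$ of $H\alpha$. Verifier then picks a possibly empty set $C'\subseteq C$, a next view $H'$ with at most $k$ worlds, and a homomorphism $f:C'\to H'$.

A *thread* passes from $w\in H$ to $f(v)$, where $v\in C'$ is a successor of $w$. It may instead pass to a successor $v\in C\setminus C'$. It is then *abandoned*, and continues from the state of $v$ along any path of $M$.

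**Definition 4 (Positive game).** At a view $H$, Verifier picks a move $\alpha$, and Falsifier picks a next view $H'\subseteq H\alpha$ with at most $k$ worlds. A *thread* passes from $w\in H$ to a successor of $w$ in $H'$.

Verifier wins a play if the state sequence of every infinite thread lies in $W$. Let $Win^-_k(W)$ and $Win^+_k(W)$ be the sets of states from which she wins the negative and the positive game. Both grow with $W$. As $k$ increases, the first grows and the second shrinks.

**Theorem 1.** *Let $W$ be defined by an LTL formula over sets of states. If $\ell$ bounds both its size and $r$, then the two winning regions can be computed in time $|M|^{O(k)}\,2^{(k2^\ell)^{O(1)}}$.*

*Proof.* Up to renaming tags, there are at most $k(|S|k^r)^k$ views with at most $k$ worlds. Each has $|M|^{O(k)}$ moves. The view $H\alpha$ has at most $k$ worlds per state, so Falsifier has at most $(k|S|+1)^k$ choices. Once $H'$ is fixed, at most $k^2$ worlds can lie in $C'$, which leaves at most $(k+1)^{k^2}$ choices of $(C',f)$.

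Take a Büchi automaton for the complement of $W$. A Büchi automaton with $k2^{O(\ell)}$ states recognises the plays lost by Verifier, by guessing a thread and a run on it. When the thread is abandoned, it accepts if some path of $M$ extends the run to an accepting one. This is precomputed in the product with $M$. Determinising, taking the product with the arena and solving the parity game gives the bound. ∎

### 4.3 Phase 2: check sub-formulas

For each state sub-formula we compute two sets of states, $lo$ and $up$. For a literal, both are its truth set. Conjunction and disjunction become intersection and union.

For a path formula $\psi$, let $W^-$ be the set of paths satisfying $\psi$ when each maximal state sub-formula $\chi$ is read as $lo(\chi)$. Define $W^+$ likewise from $up$. With a bar denoting complement, put

| Formula | $lo$ | $up$ |
|---|---|---|
| $\langle\!\langle\Gamma\rangle\!\rangle\psi$ | $Win_k^-(W^-)$ | $Win_k^+(W^+)$ |
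| $[\![\Gamma]\!]\psi$ | $S\setminus Win_k^+(\overline{W^-})$ | $S\setminus Win_k^-(\overline{W^+})$ |

### 4.4 The overall model checking procedure

*Level $k$* of the procedure preprocesses $\varphi$ and computes these sets bottom-up. It returns $\top$ if $s_I\in lo(\varphi)$, returns $\bot$ if $s_I\notin up(\varphi)$, and otherwise returns $?$.

**Example.** In Section 3, the four states $s_{xy}$ form one component, and level 1 returns $?$ on both formulas. At level 4, Falsifier refutes $\varphi_1$ by keeping the four worlds and then a failing successor, in every round. Verifier confirms $\varphi_2$ by keeping every component whole.

Theorem 1 is applied $O(|\varphi|)$ times, which gives the following bound.

**Theorem 2.** *Level $k$ terminates in time $|M|^{O(k)}\,2^{(k2^{|\varphi|})^{O(1)}}$. This is polynomial in $|M|$ for fixed $k$ and $\varphi$, and within 2EXPTIME for $k=|S|$.*

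### 4.5 Soundness

**Lemma 1.** *If $s\in Win_k^-(W)$, then $\Gamma$ enforces $W$ from $s$.*

*Proof.* Fix a winning strategy of Verifier. Agent $i$ stores a play that follows it and an $i$-tag $x$ of the last view $H$, beginning with the initial view. It performs the action that Verifier's move $\alpha$ assigns to $x$.

Suppose it next observes $o$. The tag $(x,o)$ occurs in at most one component $C$ of $H\alpha$. The agent extends the play by $C$ and by Verifier's answer $(C',H',f)$. Its new tag is the $i$-tag of $f(v)$, for any $v\in C'$ with $i$-tag $(x,o)$. This is well defined because $f$ is a homomorphism. If $C$ or $v$ does not exist, the agent from then on plays an enabled action that depends only on its current observation.

Consider an outcome of these strategies. By induction, until the actual world is abandoned, all agents store the same play, and their tags form a world of its last view together with the actual state. So the outcome is the state sequence of a thread in a play that Verifier wins. ∎

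**Lemma 2.** *If $\Gamma$ enforces $W$ from $s$, then $s\in Win^+_k(W)$.*

*Proof.* In the positive game the tags are observation sequences. Verifier assigns them the actions of the coalition's strategy. Every thread is then an outcome. ∎

**Theorem 3.** *Every level is sound: if it returns $\top$ then $M\models\varphi$, and if it returns $\bot$ then $M\not\models\varphi$.*

*Proof.* We show by induction that each truth set lies between $lo$ and $up$. The Boolean cases are immediate. For a strategic sub-formula, monotonicity gives $W^-\subseteq W\subseteq W^+$, where $W$ is the true meaning of $\psi$. Apply Lemmas 1 and 2 to these sets for $\langle\!\langle\Gamma\rangle\!\rangle$, and to their complements for $[\![\Gamma]\!]$. ∎

We now compare level 1 with the procedure in the arXiv version of [3]. That procedure tries the sets $S^\star\subseteq S$ on which the agents of $\varphi$ have perfect information. It builds models $M_n$ and $M_p$ by redirecting the transitions that leave $S^\star$ to a sink $s_\bot$ or $s_\top$. All literals and strategic sub-formulas are false at $s_\bot$ and true at $s_\top$.

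Some strategic sub-formulas are then replaced by atoms recording their values in $M_n$, and the remaining strategic operators by the path quantifier $A$. If the result holds in $M$, the verdict is $\top$. The verdict $\bot$ is obtained dually from $M_p$ and $E$.

One correction is needed. The atoms obtained from $M_p$ must also be made true outside $S^\star$, since they are meant to over-approximate. Otherwise the procedure can refute the true formula $\langle\!\langle1\rangle\!\rangle Xp$. This happens when $s_I\sim_1s_1$, all transitions lead to $s_1$, $p$ holds at $s_1$, and $S^\star=\{s_1\}$.

**Theorem 4.** *Level 1 returns every conclusive verdict of the corrected procedure of [3].*

*Proof.* The positive game for $k=1$ is the perfect-information game. We first show, by induction on $\chi$, that a state $s\in S^\star$ satisfying $\chi$ in $M_n$ lies in $lo(\chi)$. For the path formula $\psi$ of a strategic $\chi$, the induction hypothesis and monotonicity give two facts:

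- a path within $S^\star$ that satisfies $\psi$ in $M_n$ lies in $W^-$;
- if $h\,s_\bot^\omega$ satisfies $\psi$ in $M_n$, then every continuation of $h$ in $M$ lies in $W^-$.

If $\chi=\langle\!\langle\Gamma\rangle\!\rangle\psi$, Verifier follows a strategy that wins in $M_n$. While all successors lie in $S^\star$, the components are singletons and she keeps them. When some successor lies outside $S^\star$, she abandons the chosen component. By the two facts she wins.

If $\chi=[\![\Gamma]\!]\psi$, the same facts show that a perfect-information strategy enforcing $\overline{W^-}$ in $M$ would enforce $\neg\psi$ in $M_n$. Hence $s\notin Win_1^+(\overline{W^-})$.

Dually, a state of $S^\star$ that violates $\chi$ in $M_p$ lies outside $up(\chi)$. So the atoms from $M_n$ are contained in $lo$, and the corrected atoms from $M_p$ contain $up$.

Finally, suppose all paths from $s$ lie in a set $W$. Then $s\in Win_1^-(W)$, by abandoning at once, and $s\notin Win^+_1(\overline W)$. By a second induction, the universal version of each sub-formula is contained in $lo$, and the existential version contains $up$. ∎

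## 5 Conclusive verdicts

The procedure is *complete* on a frame if every instance on it receives a conclusive verdict at some level. Trying the levels in turn then decides all instances.

### 5.1 Frames on which the procedure is complete

Call level $k$ *exact* for $(\Gamma,s,W)$ if $s\in Win_k^+(W)$ implies $s\in Win^-_k(W)$. Both games then have the correct winner, at this level and all higher ones. Suppose level $k$ is exact, at every reachable state, for the true objectives of all strategic sub-formulas, complemented in the case of $[\![\Gamma]\!]$. Then $lo$ and $up$ agree on the reachable states by induction, and the verdict is conclusive.

For a finite sequence $e=e_0\dots e_t$ of priorities, define a vector $score(e)$ with one coordinate per priority. Coordinate $p$ is $\sum_{j:e_j=p}2^{-j}$ if $p$ is even, and $-|\{j:e_j=p\}|$ if $p$ is odd. Scores are compared lexicographically, starting from the largest priority.

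**Lemma 3.** *Let $\pi_0\pi_1\dots$ be accepting. Let $e^t$ be sequences of length $t+1$ with $score(e^t)\ge score(e^{t-1}\pi_t)$ for all $t\ge1$. If every prefix of an infinite sequence $\rho$ is a prefix of infinitely many $e^t$, then $\rho$ is accepting.*

*Proof.* Let $p$ be the largest priority occurring infinitely often in $\pi$. The vector of the coordinates $\ge p$ of $score(e^t)$ is eventually non-decreasing, and it increases infinitely often. Let $p'\ge p$ be the largest coordinate that changes infinitely often. Eventually the larger coordinates are constant, and coordinate $p'$ is non-decreasing with infinitely many increases. Odd coordinates are non-positive integers, so $p'$ is even.

A coordinate determines the number of occurrences of its priority. Hence the priorities above $p'$ occur boundedly often in the $e^t$, and finitely often in $\rho$. Coordinate $p'$ converges to $z=\sum_{j:\rho_j=p'}2^{-j}$ and is eventually strictly below $z$. If this sum had finitely many terms, infinitely many $e^t$ would reach $z$. So $p'$ occurs infinitely often in $\rho$. ∎

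Fix $L\ge0$, and let $h^-$ be the sequence $h$ without its last $L$ entries (empty if $h$ is shorter). Call $\Gamma$ *$L$-ordered* at $s$ if it can be listed as $1,\dots,r$ so that
$$h\sim_ih'\ \Longrightarrow\ h^-\sim_jh'^-\quad\text{for all }j\ge i,$$
whenever the histories $h,h'$ from $s$ follow a common joint strategy of $\Gamma$. Let $D$ be the number of joint actions.

**Lemma 4.** *(a) If $\Gamma$ is $L$-ordered at $s$ and $W$ is $\omega$-regular, then some level is exact for $(\Gamma,s,W)$.*

*(b) Suppose that $h\sim_ih'$ implies $h^-=h'^-$ for all $i\in\Gamma$ and all such histories. Then level $D^L$ is exact for every $W$.*

*Proof.* We give a rule that answers each component $C$ in the negative game with a set $H'\subseteq C$ of bounded size and a homomorphism $f:C\to H'$. A play under this rule is also a play of the positive game, with $H'$ as Falsifier's choice. So Verifier can take her moves from a winning strategy in the positive game. It suffices to show that if a negative thread violates $W$, then some positive thread does.

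In such a play the tags are observation sequences, and each receives at most one action. Hence every world is reached by a history with these observations, and all these histories follow one joint strategy.

In case (b), the histories reaching a component share $h^-$. The component therefore has at most $D^L$ worlds, and the identity serves as $f$. The same holds for $\Gamma=\emptyset$, where components are singletons. We turn to (a) with $r\ge1$.

*Nodes.* Let $C_t$ be the component chosen in round $t$, with $C_0$ the initial view. Its 0-nodes are its worlds. For $j\ge1$, its *$j$-nodes* are the classes of worlds with equal $(x_j^-,\dots,x_r^-)$. The *children* of a $j$-node are the $(j-1)$-nodes inside it.

By hypothesis, worlds sharing an $i$-tag lie in one $i$-node. In particular, $C_t$ is a single $r$-node. For $j\ge1$, the predecessors of all worlds of a $j$-node lie in one $j$-node of the previous round, called its *predecessor*.

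*Types.* The type of a world consists of its state and the last $L$ entries of each tag. Let $T_0$ be the set of these types. Call a sequence over $T_0$ *bad* if its states violate $W$.

Inductively, let $B_j$ be a deterministic parity automaton whose letters are binary relations on $T_{j-1}$. It accepts $R_1R_2\dots$ exactly when some bad sequence $\tau_0\tau_1\dots$ has $(\tau_{t-1},\tau_t)\in R_t$ for all $t\ge1$. Let $T_j$ consist of the pairs of a state of $B_j$ and a subset of $T_{j-1}$. A sequence over $T_j$ is bad if its priorities are accepting.

The type of a $j$-node $u$ records a state of $B_j$ and the set of types of its children. In round 0 the state is initial. Later it is obtained from the state of the predecessor of $u$ by reading
$$R(u)=\{(\text{type of }v',\ \text{type of }v): v\text{ a child of }u,\ v'\text{ a predecessor of }v\}.$$
The score of $u$ is the score of the priorities along its line of predecessors, ending at $u$.

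*The rule.* We keep the node $C_t$. For each type among its children, a kept node keeps one child of that type with maximal score. The children of a 1-node have distinct types, so no score is needed for them. Let $H'$ be the set of kept worlds. It has at most $|T_0|\cdots|T_{r-1}|$ elements.

List the types of the nodes containing a world $w$. Since a type records the types of the children, exactly one kept world has the same list. Call it $f(w)$. It has the same state as $w$.

If $w,w'$ share an $i$-tag, their lists agree from position $i$ upwards, so $f(w)$ and $f(w')$ lie in one $i$-node. Their last $L$ observations for $i$ also agree, so they share the $i$-tag. Thus $f$ is a homomorphism.

*From a negative thread to the top.* Take a negative thread that violates $W$. Its sequence of world types is bad. As $f$ preserves the types of all nodes, the $B_j$-states along the thread form a run of $B_j$. The letters of this run contain the consecutive $(j-1)$-types of the thread. By induction its $j$-types are bad for every $j$. In particular, the types of $C_0,C_1,\dots$ are bad.

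*From the top to a positive thread.* Let $u_0,u_1,\dots$ be a line of kept $j$-nodes with bad types, each the predecessor of the next. Then some bad sequence $\tau_0\tau_1\dots$ passes through $R(u_1)R(u_2)\dots$. Let $c_t$ be the kept child of $u_t$ of type $\tau_t$. If $j=1$, the worlds $c_t$ form a positive thread that violates $W$.

If $j\ge2$, some child of $u_t$ of type $\tau_t$ has predecessor $c_{t-1}$, and $c_t$ scores at least as high as this child. By König's lemma, there is an infinite line of kept $(j-1)$-nodes, each an ancestor of infinitely many $c_t$. By Lemma 3 its types are bad. Descending from $j=r$ completes the proof. ∎

Next we give a condition on the frame that yields these hypotheses.

**Definition 5.** Consider two runs $u_0\dots u_\ell$ and $v_0\dots v_\ell$ with $u_0=v_0$.

- They are *hidden from $i$* if agent $i$ has the same observations and actions on both. They are *hidden* if this holds for some agent.
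- They are *confusing* if they are hidden and $u_t\ne v_t$ for $1\le t\le\ell$.
- They form a *diamond* if $\ell\ge2$, $u_\ell=v_\ell$, and $u_t\ne v_t$ for $0<t<\ell$.
- An *$(i,j)$-diamond* is a diamond hidden from $i$ on which the observations of $j$ differ somewhere, and on which $j$ takes equal actions as long as its observations have agreed.

Thus an $(i,j)$-diamond lets the opponents of $\{i,j\}$ send $j$ a bit that $i$ does not see.

**Lemma 5.** *Suppose that no confusing pair has length $L$.*

*(a) If there are no $i,j$ for which both an $(i,j)$-diamond and a $(j,i)$-diamond are reachable, then the procedure is complete on the frame.*

*(b) If there is no hidden diamond, then level $D^L$ is conclusive on every instance.*

*Proof.* Let $i\in\Gamma$, and let $h\sim_ih'$ start at the same reachable state and follow a joint strategy of $\Gamma$. Turn them into runs in which $\Gamma$ uses this strategy. Let $g,g'$ be their prefixes up to the last position at which their states agree. The remainder is confusing, so it has length less than $L$. Hence $h^-,h'^-$ are prefixes of $g,g'$. Moreover, $g$ and $g'$ consist of common stretches and of diamonds hidden from $i$.

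In (b) it follows that $g=g'$, and Lemma 4(b) applies.

For (a), write $i\to j$ if no $(i,j)$-diamond is reachable. Any two agents are related in some direction. Since every tournament has a Hamiltonian path, we can list $\Gamma$ as $1\to2\to\dots\to r$.

Suppose $g\sim_jg'$ with $j<r$. Then all the diamonds above are hidden from $j$. The first one on which the observations of $j+1$ differ would be a $(j,j+1)$-diamond, so $g\sim_{j+1}g'$. By induction $g\sim_jg'$ for all $j\ge i$. Thus $\Gamma$ is $L$-ordered, and Lemma 4(a) applies. ∎

### 5.2 Frames on which no algorithm is complete

From now on there are $m\ge3$ agents, each with $a\ge2$ actions enabled everywhere, so $D=a^m\ge8$. Let $K$ be the set of states that can be reached from every state.

Call a frame *transparent* if every state has at least $D-1$ distinct successors. In such a frame, let $A$ be a set of action profiles of a coalition $\Gamma\ne Ag$. Then
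$$\alpha\in A\iff succ(s,\alpha)\subseteq\bigcup_{\alpha'\in A}succ(s,\alpha').\tag{1}$$
Indeed, at least two joint actions extend $\alpha$. If the inclusion held for some $\alpha\notin A$, then $s$ would have at most $D-2$ successors. So an objective can prescribe the coalition's actions.

**Lemma 6.** *A transparent frame in which an $(i,j)$-diamond and a $(j,i)$-diamond both start in $K$ is undecidable.*

*Proof.* Say $\{i,j\}=\{1,2\}$, and give every state its own atom. Let $u$ be the start of the $(2,1)$-diamond. For bits $x,y$, the *block* $\beta_{xy}$ is a run from $u$ to $u$. It takes branch $x$ of the $(2,1)$-diamond, a fixed run to the $(1,2)$-diamond, branch $y$ of that diamond, and a fixed run back. The connecting runs exist because both starts lie in $K$.

The four blocks have a common length $\lambda$. The observations of agent 1 on $\beta_{xy}$ depend only on $x$ and determine $x$. Each of its actions is determined by its observations so far. The same holds for agent 2 and $y$.

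Take a deterministic Turing machine with a one-way tape, whose initial state is not halting. Write its configurations over an alphabet $\Sigma$, padded with blanks, and add an end letter $\#$. Encode the letters by distinct bit strings $0^5\,1\,z\,1$ of equal length, with $z\in\{01,10\}^*$.

For $c,c'\in\Sigma^*$ of equal length, the *scenario* $(c,c')$ begins with a fixed run from $s_I$ to $u$. It continues with the blocks that spell $c\#$ to agent 1 and $c'\#$ to agent 2. Using (1), let the objective impose the following requirements.

- After a proper prefix of a scenario, agents 1 and 2 take their next actions in that scenario. These are well defined, since each agent's observations determine its action.
- After a whole scenario in which $c'=c$, or $c'$ is the successor configuration of $c$, they play $(0,0)$ or $(1,1)$.
- If $c=c'$ is an initial blank-tape configuration, they play $(0,0)$. If $c=c'$ is halting, they play $(1,1)$.

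We check that this objective is expressible in LTL. Regard blocks as state words without their final $u$. In a concatenation of encoded pairs of letters, the word $\beta_{00}^5\beta_{11}$ occurs only where a letter begins. To see this, note that an occurrence of $\beta_{00}^5$ has period $\lambda$, so it covers four whole, equal, consecutive blocks. These must belong to the initial $\beta_{00}^5$ of a letter. The given occurrence and the genuine one therefore cease to be $\lambda$-periodic at the same position. This position has the same offset in both, so they coincide.

Letter boundaries are thus first-order definable. So are equality and succession of configurations, and being initial or halting. The objective is therefore first-order, and we can compute an LTL formula $\psi$ for it.

Under a strategy enforcing $\psi$, every scenario is a prefix of an outcome, by induction on its prefixes. The final actions have the form $f_1(c)$ and $f_2(c')$. The requirements make $f_1=f_2$ a Boolean function that is invariant under machine steps, is 0 on initial configurations, and is 1 on halting ones. If the machine halts, no such function exists, as a sufficiently long padding shows.

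If the machine does not halt, let $f(c)=1$ exactly when $c$ leads to a halting configuration within its own length. The agents enforce $\psi$ by following the scenarios and answering with $f$. Hence $\langle\!\langle1,2\rangle\!\rangle\psi$ holds exactly when the machine does not halt. ∎

### 5.3 Random frames

Put $\kappa=a^{2m-1}$ and $\theta=\kappa/q$. The number $\kappa$ counts the ordered pairs of joint actions that agree for a given agent.

**Lemma 7.** *W.h.p. the frame $\mathcal F(n,q)$ is transparent, every state reaches at least $n/2$ states, and every state outside $K$ is reached from at most $2\ln n$ states.*

*Proof.* A given state has at most $D-2$ successors with probability $O(n^{-2})$. This proves transparency.

The expected number of nonempty sets of at most $n/2$ states that no transition leaves is at most
$$\sum_{1\le t\le n/2}\binom nt(t/n)^{Dt}\le\sum_{1\le t\le n/2}\big(e(t/n)^7\big)^t=o(1).$$
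This proves the second claim.

Let $T$ be the set of states that reach a given state. No transition leaves its complement, so w.h.p. each such $T$ is $S$ or has size $t\le n/2$. The set $T$ also carries a spanning tree directed towards a root, and there are $t^{t-1}$ rooted trees on $T$. For $t\le n/2$, the expected number of such sets is therefore at most
$$\binom nt t^{t-1}(D/n)^{t-1}e^{-Dt/2}\le n\big(De^{1-D/2}\big)^t\le n\cdot0.4^t .$$
The sum over $t>2\ln n$ is $o(1)$. ∎

**Lemma 8.** *Let $q=q(n)>\kappa$ and $L=\lceil2\ln n/\ln(1/\theta)\rceil$. The following hold, with constants depending only on $m$ and $a$.*

*(a) W.h.p. no confusing pair has length $L$.*

*(b) Outside an event of probability $O(1/n)$, for each $\ell\ge1$ the number of hidden diamonds longer than $\ell$ is bounded by a random variable of mean $O(\theta^\ell)$.*

*(c) W.h.p. every reachable hidden diamond starts in $K$.*

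*Proof.* Note that $\theta\le\kappa/(\kappa+1)$. A candidate hidden pair of length $t$ is specified by its start, the agent and the joint actions. There are at most $mn\kappa^t$ candidates.

Call a step of one run *stale* if it enters a state that either run visited at an earlier time. For pairs whose states differ at all positive times, we use two observations.

- The transition at a run's first stale step has not been used before, nor by the other run at the same time. If this is step $t$, the event has conditional probability at most $2t/n$.
- Given $\delta$, suppose one run has no stale step up to time $t$. Each of its steps then enters a new state, so the agent's observations agree up to time $t$ with probability $q^{-t}$.

Suppose both runs of a confusing pair have stale steps. Let $t$ be the later of their first stale times. There are at most $2t$ choices for the two times. So such a pair exists with probability at most
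$$\sum_{t\ge1}mn\kappa^t\cdot2t\,(2t/n)^2\,q^{-(t-1)}=O(1/n).$$
We discard this event.

In every remaining confusing pair, some run has no stale step. The expected number of such pairs of length $L$ is at most $2mn\theta^L=O(1/n)$. This proves (a).

A hidden diamond of length $t+1$ extends such a pair of length $t$. The last transition of the run without stale steps is new, so it meets the other run with probability $1/n$. The expected number of these diamonds is at most $2m\kappa\theta^t$. Summing over $t\ge\ell$ proves (b).

By (b), w.h.p. there are at most $\ln n$ hidden diamonds. By Lemma 7, w.h.p. at most $2\ln^2n$ states reach one that starts outside $K$. The distribution of transitions and observations is invariant under permutations of $S$. So $s_I$ is among these states with probability $o(1)$, which proves (c). ∎

**Lemma 9.** *Fix $q\ge2$. Let $P_n$ be the probability that a $(1,2)$-diamond and a $(2,1)$-diamond both start in $K$.*

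*(a) We have $\liminf P_n>0$, and $P_n\to1$ if $q\le\kappa$.*

*(b) If $q>\kappa$, the probability that there is no hidden diamond has positive lower limit.*

*Proof.* We use the method of moments [25, Chapter 6]: if all joint factorial moments of finitely many counts converge to those of independent Poisson variables, then the counts converge in distribution to these variables.

Regard diamonds as unordered pairs of runs. Call a diamond of length $\ell$ *simple* if it has $2\ell$ distinct states. Its transitions then form an undirected cycle. A union of distinct such cycles that are not pairwise disjoint has more transitions than states. So, for bounded lengths, overlapping diamonds contribute $O(1/n)$ to each factorial moment.

(a) Fix $N\ge2$. Let $X$ count the simple $(1,2)$-diamonds of length at most $N$ on which the observations of agent 2 differ at time 1, and whose start is reached from more than $2\ln n$ states. Define $Y$ by exchanging the two agents. No diamond is counted by both.

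For length $\ell$ there are $(1+o(1))n^{2\ell}$ choices of states. There are $a^m(a^{m-2}-1)\kappa^{\ell-1}$ choices of actions, and each diamond arises twice. The transitions and observations are as required with probability $n^{-2\ell}q^{-(\ell-1)}(1-1/q)$. These events are independent for disjoint candidates.

Condition on any fixed number of disjoint candidates being present. Search backwards from each start, stopping once more than $2\ln n$ states are found. Only $O(\ln n)$ states are examined, so w.h.p. the searches avoid one another and the other states of the candidates. At each examined state, the number of new predecessors is binomial with $n-O(\ln n)$ trials and success probability $D/n+O(\ln n/n^2)$.

The searches can therefore be coupled, with error $o(1)$, to independent branching processes with Poisson$(D)$ offspring. Let $\nu>0$ be their survival probability. It follows that $X$ and $Y$ converge to independent Poisson variables of mean
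$$\mu_N=\frac{\nu}{2}\,a^m(a^{m-2}-1)\Big(1-\frac1q\Big)\sum_{\ell=2}^N\theta^{\ell-1}.$$
By Lemma 7, w.h.p. all counted diamonds start in $K$. Hence $\liminf P_n\ge(1-e^{-\mu_N})^2>0$. If $q\le\kappa$, then $\mu_N\to\infty$ with $N$, and so $P_n\to1$.

(b) By the same moment argument, without the backward searches, the number of simple hidden diamonds of length at most $N$ is asymptotically Poisson. By the count in Lemma 8(b), its mean is at most a constant $C$ independent of $N$.

Now consider a hidden diamond of length at most $N$ that is not simple. Outside the event discarded in Lemma 8, one run has no stale step before its last, and closing the diamond costs a factor $1/n$. The other run has a first stale step, possibly its last, which costs a further $O(1/n)$. Summing over the $n$ starts, such diamonds occur with probability $O(1/n)$.

With Lemma 8(b), the probability of having no hidden diamond is at least $e^{-C}-O(\theta^N)-o(1)$. It remains to choose $N$ large. ∎

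We can now prove the main result.

**Theorem 5.** *Fix $m\ge3$ and $a\ge2$, and let $q=q(n)\ge1$ be arbitrary. W.h.p., either the procedure is complete on $\mathcal F(n,q)$ or this frame is undecidable. Moreover:*

1. *If $q\to\infty$, then w.h.p. one level $k=n^{o(1)}$ is conclusive on all instances.*
2. *If $q\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then w.h.p. the constant level $a^{m\lceil3/\varepsilon\rceil}$ is conclusive on all instances.*
3. *If $2\le q\le a^{2m-1}$, the frame is w.h.p. undecidable. If $q=1$, the procedure is always complete.*
4. *If $q>a^{2m-1}$ is fixed, the probabilities of both alternatives have positive lower limits.*
5. *If $q=o(n)$, then w.h.p. the corrected procedure of [3] is inconclusive on some instance.*

*Proof.* If $q=1$, every coalition is 0-ordered, and Lemma 4(a) applies. For the finitely many values $2\le q\le\kappa$, Lemmas 6, 7 and 9(a) give undecidability w.h.p. This proves item 3.

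For $q>\kappa$, assume the conclusions of Lemma 7 and of Lemma 8(a,c). If an $(i,j)$-diamond and a $(j,i)$-diamond are both reachable, they start in $K$, and the frame is undecidable by Lemma 6. Otherwise the procedure is complete by Lemma 5(a). The estimates are uniform in $q>\kappa$, so the dichotomy holds for every sequence $q(n)$.

If $q\to\infty$, Lemma 8(b) with $\ell=1$ shows that w.h.p. there is no hidden diamond. By Lemmas 8(a) and 5(b), level $D^L$ is then conclusive on all instances. Here $L=o(\ln n)$. If $q\ge n^\varepsilon$, then $L\le\lceil3/\varepsilon\rceil$ for large $n$. This proves items 1 and 2.

For item 4, combine Lemma 9(a) with Lemmas 6 and 7, and Lemma 9(b) with Lemmas 8(a) and 5(b).

For item 5, fix two distinct joint actions in which agent 1 plays 0, and explore the frame from $s_I$. By Lemma 7, w.h.p. we can expand $\lfloor n/(4D)\rfloor$ states. At each of these expansions, with conditional probability at least $1/(4q)$, the two actions lead to distinct new states with the same observation for agent 1. Since $q=o(n)$, w.h.p. some reachable state $s$ has such successors $u$ and $v$.

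Writing sets of states for atoms that hold exactly on them, put
$$\chi=\langle\!\langle1\rangle\!\rangle X\Big(succ(s,0)\wedge\big(\{u\}\to X\,succ(u,0)\big)\wedge\big(\{v\}\to X\,succ(v,1)\big)\Big).$$
By (1), agent 1 would have to play 0 at $s$, and then different actions after the indistinguishable histories $su$ and $sv$. So $\chi$ is false at $s$, although it holds there under perfect information.

The formula $\langle\!\langle Ag\rangle\!\rangle F(\{s\}\wedge\chi)$ is therefore false, while $s_I$ belongs to its set $up$ at level 1. By Theorem 3, level 1 returns $?$. By Theorem 4, so does the corrected procedure of [3]. ∎

## 6 Conclusions and future work

We have given a sound procedure for ATL\* under imperfect information and perfect recall whose first level subsumes the corrected procedure of [3], in polynomial time for a fixed formula. On random frames with a growing number of observations, it w.h.p. decides every instance within the same 2EXPTIME bound. No algorithm achieves this for a fixed number $q\ge2$ of observations. For example, with three agents and two actions each, random frames are w.h.p. undecidable for a fixed $q$ exactly when $2\le q\le32$.

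Three limits remain. For fixed $q$, the level provided by Lemma 4(a) depends on the instance, and we claim no 2EXPTIME bound for reaching it. The undecidability result lets the formula and labelling depend on the frame, so it leaves open whether a fixed formula with a random labelling can be decided w.h.p. for every $q$. Finally, we have not implemented the procedure, and our distribution differs from the generator used in the experiments of [3].
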